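\documentclass[11pt,reqno]{amsart}

\usepackage[left=1in, right=1in, top=1.3in, bottom=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Gd}{\mathcal{G}_{\mathsf{d}}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title[The giant factor of sparse non-Hermitian random matrices]{Irreducibility of the giant factor of sparse non-Hermitian random integer matrices under the extended Riemann hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

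\begin{abstract}
Let $Z$ be an $n\times n$ i.i.d.\ matrix whose entries are nonzero with probability $d/n$, where $d>1$ is fixed and the nonzero values follow a fixed integer distribution with finite mean. Its characteristic polynomial is typically the product of a monomial, binomials coming from short cycles, and a factor $g$ coming from the giant strongly connected component. Assuming the extended Riemann hypothesis, we prove that with high probability $g$ is irreducible and its Galois group contains the alternating group. Under the same hypothesis, the spectral radius of the Erd\H{o}s--R\'enyi digraph is therefore, with high probability, an algebraic integer of degree linear in $n$, whose conjugates are all the eigenvalues other than zero and roots of unity. The main step is an unconditional equidistribution theorem modulo primes lying between $n$ and any fixed power of $n$.
\end{abstract}

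\maketitle

\section{Introduction}

The spectrum of a sparse non-Hermitian random matrix changes character when the mean degree $d$ of the underlying digraph passes $1$. For $d<1$, Han \cite{han} used the structure theorem of {\L}uczak \cite{l90} to show that the spectral radius is either zero or of order one. In that regime each strongly connected component is a vertex or a cycle, so each nonzero eigenvalue is a root of a binomial. For $d>1$ a giant component appears, and the method of \cite{han} stops there. In the unweighted case much is now known about where the eigenvalues of this component lie. The largest tends to $d$ \cite{bcn,cos}, the empirical measure converges \cite{sss}, and the second largest modulus tends to $\sqrt d$ \cite{cz}. These results do not say whether the giant component can be split any further, that is, whether its characteristic polynomial factors.

For dense matrices, irreducibility was conjectured by Babai and by Vu and Wood; see \cite[Conjecture 1.1]{eb}. Eberhard \cite{eb} proved it for i.i.d.\ entries with a fixed nontrivial finitely supported integer law, and showed that the Galois group contains the alternating group. His proof follows the method of Breuillard and Varj\'u \cite{bv} and assumes the extended Riemann hypothesis (ERH), that is, the Riemann hypothesis for all Dedekind zeta functions. He also gave an unconditional proof for laws that are uniform modulo a product of four primes. Symmetric $\pm1$ matrices were treated under ERH in \cite{fjss}. These arguments use the fact that a single row has of order $n$ random nonzero entries. For bounded degree, Huang \cite{hu} and M\'esz\'aros \cite{me} studied random regular graphs modulo small primes, whereas the method of \cite{bv} needs primes much larger than $n$.

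In this paper we prove the analogue of Eberhard's conditional theorem for every fixed mean degree $d>1$. Roughly speaking, under ERH the giant component does not split at all, apart from its zero eigenvalues. We know of no earlier irreducibility result for this model.

Let $X$ and $Y$ be independent $n\times n$ i.i.d.\ matrices. The entries of $X$ are $\mathrm{Bernoulli}(p)$ with $p=d/n$. The entries of $Y$ have a fixed law satisfying
\begin{equation}\label{weights}
Y_{ij}\in\ZZ\setminus\{0\},\qquad \EE|Y_{ij}|<\infty .
\end{equation}
The case $Y_{ij}=1$ is allowed. Put $Z_{ij}=X_{ij}Y_{ij}$. We regard $X$ as the Erd\H{o}s--R\'enyi digraph $\Gd(n,p)$, with an edge $i\to j$ of weight $Y_{ij}$ when $X_{ij}=1$. Let $\cC$ be its largest strongly connected component and $Z_\cC$ the corresponding principal submatrix.

\begin{definition}\upshape
The \textit{giant factor} of $Z$ is the monic polynomial $g\in\ZZ[z]$ obtained by dividing $\det(zI-Z_\cC)$ by the largest possible power of $z$. Equivalently,
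\[
g(z)=z^{\deg f}f(1/z),\qquad\text{where}\quad f(x)=\det(I-xZ_\cC).
\]
\end{definition}

Ordering the components makes $Z$ block triangular. So for $d>1$, Theorem \ref{structure} below gives, with high probability,
\begin{equation}\label{factorization}
\det(zI-Z)=z^{\ell}\,g(z)\prod_{C}\bigl(z^{|C|}-Y_C\bigr)
\end{equation}
for some $\ell\geq0$. Here $C$ runs over the other components that are cycles, and $Y_C$ is the product of the weights on $C$. Our main result is the following.

\begin{theorem}\label{main}
Assume ERH. Suppose $d>1$ is fixed and \eqref{weights} holds. Then with high probability $g$ is irreducible over $\mathbb{Q}$, and its Galois group is the alternating or the symmetric group on its roots.
\end{theorem}

For the unweighted digraph this describes the spectral radius as an algebraic number. Let $\mu_d$ be the limiting spectral measure of $X$ (Theorem \ref{limit}).

\begin{corollary}\label{radius}
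Assume ERH and fix $d>1$. With high probability $\rho(X)$ is an algebraic integer of degree $(1-\mu_d(\{0\})+o(1))n$, where $\mu_d(\{0\})<1$, and its Galois conjugates are exactly the eigenvalues of $X$ that are neither zero nor roots of unity.
\end{corollary}

\subsection{Reduction modulo primes}

Most of the paper is spent on the next theorem, which does not assume ERH.

\begin{theorem}\label{local}
Suppose $d>1$, $A>1$ and $k\in\mathbb{N}$ are fixed and \eqref{weights} holds. There is a random polynomial $\tilde f\in\ZZ[x]$ with $\tilde f(0)=1$, coupled with $Z$ so that $\tilde f=f$ with high probability, such that
\[
\PP\bigl(\tilde f(x_i)=y_i \text{ in }\FF_q\text{ for }1\leq i\leq k\bigr)=(1+o(1))\,q^{-k}.
\]
This holds uniformly over primes $n<q\leq n^A$, distinct $x_1,\dots,x_k\in\FF_q^\times$, and $y_1,\dots,y_k\in\FF_q$.
\end{theorem}

\begin{corollary}\label{poisson}
Under the assumptions of Theorem \ref{local}, let $q=q_n\in(n,n^A]$ be prime. The number of distinct eigenvalues of $Z_\cC \bmod q$ in $\FF_q^\times$ converges in distribution to $\mathrm{Poisson}(1)$.
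\end{corollary}

\begin{remark}\upshape
One cannot take $\tilde f=f$ in general. With probability of order $1/n$, the giant component contains two vertices with loops whose only other in-neighbor is the same vertex. In the unweighted case this forces $f(1)=0$.
\end{remark}

The obstacle in Theorem \ref{local} is that a typical row has boundedly many nonzero entries. We use instead \textit{combs}, which are directed paths of logarithmic length with one extra edge at each vertex. A comb acts on the determinant like one row and one column, each with $K\asymp\log n$ random entries. Each of these entries costs only a constant factor in probability, so the digraph contains polynomially many combs. On the other hand, if a sum of order $\log n$ terms gains a small constant factor of anticoncentration per term, then it gains a large power of $n$. This is enough to run the swapping argument of Kahn, Koml\'os and Szemer\'edi \cite{kks} on the combs alone.

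Finite field versions of that argument appear in \cite{ma,eb}. Setting aside vertices of high degree and adding them back is an idea used in \cite{fkss,sss}, and combs play that role here. The random perturbation in Lemma \ref{nullity} is a variant of the pinning technique of \cite{ceghr}.

\subsection{Notations}

An event holds \textit{with high probability} if its probability tends to $1$ as $n\to\infty$. We write $\rho(\cdot)$ for the spectral radius, $e_i$ for the standard basis vectors, and $(a)_k=a(a-1)\cdots(a-k+1)$. The letter $q$ always denotes a prime. A loop is a cycle of length one, and a vertex with a loop is its own in- and out-neighbor. Implicit constants may depend on all fixed parameters, but not on $n$ or $q$.

\subsection{Organization of paper}

Section 2 collects the results that we quote, together with a Fourier estimate. In Section 3 we prove Theorem \ref{local} and Corollary \ref{poisson}. In Section 4 we deduce Theorem \ref{main} and Corollary \ref{radius}.

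\section{Backgrounds}

\subsection{Structure and spectrum of $\Gd(n,d/n)$}

Let $\mathrm{In}(y)$ be the set of vertices from which $y$ can be reached, including $y$.

\begin{theorem}[\cite{karp,l90}]\label{structure}
Fix $d>1$ and let $\theta\in(0,1)$ solve $1-\theta=e^{-d\theta}$. With high probability:
\begin{enumerate}
\item $|\cC|=\theta^2n+O(n^{2/3})$;
\item every other strongly connected component is a single vertex or a directed cycle, and these cycles cover $o(n)$ vertices;
\item $|\mathrm{In}(y)|=O(\log n)$ for every vertex $y$ that cannot be reached from $\cC$.
\end{enumerate}
\end{theorem}

Allowing loops does not affect this statement, since with high probability no loop falls on the $o(n)$ vertices of the longer cycles in (2). Note also that $n\PP(|Y_{11}|>n)\to0$. Hence with high probability all entries of $Z$ have modulus at most $n$, and then no weight vanishes modulo a prime $q>n$.

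The next theorem is needed only for Corollary \ref{radius}.

\begin{theorem}[\cite{sss}, {\cite[Theorem 1]{cz}}, \cite{bcn,cos}]\label{limit}
Fix $d>1$. The empirical spectral measure of $X$ converges weakly in probability to a deterministic probability measure $\mu_d$ with $\mu_d(\{0\})<1$. Moreover $\rho(X)\to d$ in probability.
\end{theorem}

\subsection{The prime ideal theorem}

For $\varphi\in\ZZ[z]$, let $N_q(\varphi)$ be the number of its distinct roots in $\FF_q$. Let $\mathrm{Orb}_k(\varphi)$ be the number of orbits of its Galois group on ordered $k$-tuples of distinct complex roots. The following consequence of the effective prime ideal theorem comes from \cite{bv}. It is our only use of ERH.

\begin{theorem}[{\cite[Proposition 3.3 and Lemma 3.4]{eb}}]\label{pit}
Assume ERH and fix $k$. Let $\varphi\in\ZZ[z]$ be a monic divisor of the characteristic polynomial of an $n\times n$ integer matrix with entries of modulus at most $n$. Then for $P\geq3$,
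\[
\frac2P\sum_{P/2<q\leq P}(N_q(\varphi))_k\log q=\mathrm{Orb}_k(\varphi)+O\bigl(n^{2k+2}P^{-1/2}\log^2P\bigr).
\]
\end{theorem}

In \cite{eb} this is stated for powers of $N_q$ and orbits on all tuples. The form above follows by taking linear combinations.

\subsection{Sums of independent vectors over $\FF_q$}

For a probability measure $\mu$ on $\FF_q^L$ and $s\in\mathbb{N}$, put
\[
\hat\mu(t)=\sum_y\mu(y)e^{2\pi i\,t\cdot y/q},\qquad \Theta_s(\mu)=\sum_{t\neq0}|\hat\mu(t)|^{2s}.
\]
Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ with law $\mu$, and let $D_1,D_2,\dots$ be invertible linear maps of $\FF_q^L$. Fourier inversion and H\"older's inequality give
\begin{gather}
\PP(\zeta_1+\dots+\zeta_s=\zeta_{s+1}+\dots+\zeta_{2s})=q^{-L}(1+\Theta_s(\mu)),\label{collision}\\
\bigl|q^L\,\PP(D_1\zeta_1+\dots+D_{2s}\zeta_{2s}=y)-1\bigr|\leq\Theta_s(\mu)\quad\text{for all }y.\label{holder}
\end{gather}
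The next lemma is a form of the argument of Hal\'asz \cite{hal}.

\begin{lemma}\label{halasz}
There is an absolute sequence $\gamma_r\to0$ with the following property. If every affine hyperplane has $\mu$-measure at most $1-1/s$, then $\Theta_{rs}(\mu)\leq\gamma_r\Theta_s(\mu)$ for all $r\in\mathbb{N}$.
\end{lemma}

\begin{proof}
Let $\psi(t)=1-|\hat\mu(t)|^2=\frac12\EE|1-e^{2\pi i\,t\cdot(\zeta_1-\zeta_2)/q}|^2$. The function $\sqrt\psi$ is subadditive. Put $j=\lceil r^{1/3}\rceil$, $\Omega=\{\psi\leq1/(2s)\}$ and $\Omega'=\{\psi\leq1/(2sj^2)\}$. Then the $j$-fold sumset of $\Omega'$ contains $0$ and lies in $\Omega$.

For $t\neq0$, the average of $\psi$ over the line $\FF_qt$ is $\PP(t\cdot\zeta_1\neq t\cdot\zeta_2)\geq1/s$. So $\Omega$ contains no nontrivial subgroup, and the sumset has trivial stabilizer. Kneser's theorem \cite[Theorem 5.5]{tv} now gives $|\Omega|-1\geq j(|\Omega'|-1)$.

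On $\Omega$ we have $|\hat\mu|^{2s}\geq1/2$, so $|\Omega|-1\leq2\Theta_s$. Outside $\Omega'$ we have $|\hat\mu|^{2s}\leq e^{-1/(2j^2)}$. Splitting the sum according to whether $t\in\Omega'$, we obtain $\Theta_{rs}\leq\bigl(2/j+e^{-(r-1)/(2j^2)}\bigr)\Theta_s$.
\end{proof}

\section{Proof of Theorem \ref{local}}

The first two subsections give weak information on the equation $(I-xZ_\cC)w=0$ modulo $q$. We then introduce the combs and use them to turn this information into equidistribution.

\subsection{Supports of solutions}

Let $U$ be a set of vertices. We call a set $S$ \textit{$U$-closed} if every vertex of $S\setminus U$ has an out-neighbor in $S$, and no vertex outside $S\cup U$ has exactly one out-neighbor in $S$. If $x$ and all weights are nonzero in $\FF_q$, and $(I-xZ)w$ is supported in $U$, then the support of $w$ is $U$-closed.

\begin{lemma}\label{closed}
Let $np$ range over a compact subset of $(1,\infty)$. There are $c,\varepsilon_0>0$ such that, for fixed $U$ with $|U|\leq\varepsilon_0n$ and $1\leq s\leq\varepsilon_0n$, the expected number of $U$-closed sets of size $s$ in $\Gd(n,p)$ is at most $2^{|U|}e^{-cs}$.
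\end{lemma}

\begin{proof}
Fix $S\cap U$ and put $a=|S\setminus U|$. Since the rows are independent, the expected number of such sets is at most
\[
\binom na(sp)^a\bigl(1-sp(1-p)^{s-1}\bigr)^{n-s-|U|}\leq(enp)^s\exp\bigl(-snp(1-\varepsilon_0np)(1-2\varepsilon_0)\bigr).
\]
Here we used $s^a/a!\leq e^s$. As $te^{1-t}<1$ for $t>1$, it suffices to take $\varepsilon_0$ small.
\end{proof}

A \textit{$U$-solution at} $x\in\FF_q^\times$ is a vector $w\in\FF_q^\cC$ such that $(I-xZ_\cC)w$ is supported in $U$. A vector in $\FF_q^\cC$ is \textit{spread} if it takes no value more than $(1-(\log n)^{-1/2})|\cC|$ times.

\begin{lemma}\label{spread}
Fix $L_0$, and let $U$ be independent of $Z$ with $|U|\leq\log^6n$. With high probability the following holds for all $q>n$ and $1\leq L\leq L_0$. If $w^1,\dots,w^L$ are nonzero $U$-solutions at distinct points $x_1,\dots,x_L\in\FF_q^\times$, then $w^1+\dots+w^L$ is spread. The same is true for the transpose of $Z$.
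\end{lemma}

\begin{proof}
The transpose has the same law as $Z$, so we consider only $Z$. We may assume that $U$ is deterministic, that the weights have modulus at most $n$, and that the conclusions of Theorem \ref{structure} hold.

\textit{Step 1: a large closed set.} Let $S$ be the support of a nonzero $U$-solution. Let $S^*$ consist of $S$ and all vertices joined to $S$ by a directed path that meets $\cC$ only in its last vertex. No vertex of $\cC$ has an out-neighbor in $S^*\setminus S$, since that neighbor would belong to $\cC$. No vertex outside $\cC\cup S^*$ has an out-neighbor in $S^*$. Hence $S^*$ is $U$-closed. We claim that with high probability all such sets have size $s>\varepsilon_0n$. Lemma \ref{closed} excludes $\log^7n\leq s\leq\varepsilon_0n$, so suppose $s<\log^7n$.

Call a vertex of $S^*$ a sink if it has no out-neighbor in $S^*$. Let $j$ be the number of sinks; they all lie in $U\cap\cC$. For each other vertex of $S^*$, select one edge from it into $S^*$. Call the remaining edges with head in $S^*$ extra. The selected edges leading to a given sink form a tree, and these trees are disjoint. Each tree meets $\cC$ and is smaller than $\cC$, so some edge enters it, and that edge is extra. In the same way some edge enters $S^*$. Thus there are at least $\max(1,j)$ extra edges.

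Now fix a candidate for $S^*$ and its sinks, and give each extra edge the weight $\lambda=n^{1/3}$. The numbers of out-neighbors in $S^*$ of the different vertices are independent copies of $\beta\sim\mathrm{Bin}(s,p)$, and
\[
\EE[\lambda^{\beta-1};\beta\geq1]\leq sp(1+\lambda p)^s,\qquad \EE\lambda^\beta\leq(1+\lambda p)^s,\qquad \EE[\lambda^\beta;\beta\neq1]\leq e^{-sp}+(\lambda sp)^2 .
\]
Apply these bounds to the non-sinks of $S^*$, to $U\setminus S^*$, and to the vertices outside $S^*\cup U$, respectively. The product is at most $2(sp)^{s-j}e^{-ds}$ for large $n$. By Markov's inequality, the probability that such a set exists is at most
\[
\sum_{s<\log^7n}\ \sum_{j\leq s}|U|^j\binom n{s-j}\frac{2(sp)^{s-j}e^{-ds}}{\lambda^{\max(1,j)}}\leq2\sum_{s\geq1}(de^{1-d})^s\sum_{j\geq0}\frac{|U|^j}{\lambda^{\max(1,j)}}=o(1).
\]

\textit{Step 2: a large support.} Call a set negligible if its size is at most $n(\log n)^{-a}$ for a constant $a>0$. Below, $a$ is decreased only a bounded number of times. Let $D_y$ be the in-degree of $y$ plus $|\mathrm{In}(y)|\mathbf{1}\{|\mathrm{In}(y)|\leq\varepsilon_0n\}$. The set $\mathrm{In}(y)$ is $\{y\}$-closed, so $\EE D_y^2=O(1)$ by Lemma \ref{closed}. Hence $\sum_yD_y^2\leq n\log\log n$ with high probability.

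By the Cauchy--Schwarz inequality, the in-neighbors of a negligible set then form a negligible set. So does the union of the sets $\mathrm{In}(y)$ of size at most $\varepsilon_0n$, when $y$ ranges over a negligible set. Now $S^*\setminus S$ is covered by the sets $\mathrm{In}(y)$, where $y\notin\cC$ is an in-neighbor of $S$. Such a $y$ cannot be reached from $\cC$, so $|\mathrm{In}(y)|=O(\log n)$. If $S$ were negligible then $S^*$ would be too, contrary to Step 1.

\textit{Step 3: sums of solutions.} Write $u\simeq u'$ if two vectors agree outside a negligible set. By Step 2, multiplication by $Z_\cC$ preserves this relation. Also $Z_\cC w^i\simeq x_i^{-1}w^i$. If $w=\sum_iw^i$ is not spread, then $w\simeq b\mathbf{1}$ for some $b\in\FF_q$. If $b=0$, applying $\prod_{i\geq2}(I-x_iZ_\cC)$ gives $\prod_{i\geq2}(1-x_i/x_1)\,w^1\simeq0$, contrary to Step 2. If $b\neq0$, we obtain instead
\begin{equation}\label{constant}
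\prod_{i=1}^L(I-x_iZ_\cC)\mathbf{1}\simeq0 .
\end{equation}

To rule this out, fix an atom $y_0$ of the weight law and $\kappa<1$ with $\kappa d>1$. Let $\cC'$ be the giant component on the first $\lfloor\kappa n\rfloor$ vertices; with high probability it has linear size and lies in $\cC$. For $\iota\in\{1,2\}$, consider the paths $t_1\to\dots\to t_L$ in the remaining vertices whose only other incident edges are one edge from $\cC'$ to $t_1$ and $\iota$ edges from $t_L$ to $\cC'$, all of these edges having weight $y_0$. Given $\cC'$, the number of these paths has mean of order $n$ and variance $O(n)$. So with high probability there are linearly many of each type, for every $L\leq L_0$, and they all lie in $\cC$.

At the vertex $t_1$, the vector $Z_\cC^j\mathbf{1}$ equals $y_0^j$ for $j<L$ and $\iota y_0^L$ for $j=L$. The values of the left side of \eqref{constant} at the two types of vertices therefore differ by $\prod_i(-x_iy_0)\neq0$. This contradicts \eqref{constant}.
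\end{proof}

\subsection{Weak bound on the nullity}

\begin{lemma}\label{nullity}
Fix $A$. With high probability, $\dim\ker(I-xZ_\cC)\leq\log^2n$ over $\FF_q$ for all $n<q\leq n^A$ and $x\in\FF_q^\times$.
\end{lemma}

\begin{proof}
The nullity of a block triangular matrix is at least that of each diagonal block, so it suffices to treat $I-xZ$. At a cost of $o(1)$ in total variation, we condition the weight law on $|Y_{ij}|\leq n$. Fix $q$ and $x$. Starting from the zero matrix, switch on each entry at rate $1/n$ with an independent weight. Call the resulting process $Z(u)$. It has the law of $Z$ at a time $u_*=d+o(1)$.

Let $T$ be a large constant and let $i_1,\dots,i_T$ be independent uniform vertices. For $0\leq t\leq T$ put
\[
H_t=\bigl[\,I-xZ(u)\mid e_{i_1}\cdots e_{i_t}\bigr],\qquad \kappa_t=n-\operatorname{rank}H_t,\qquad F_t=\{j\leq n: v_j=0\text{ for all }v\in\ker H_t\}.
\]
Then $\kappa_0-T\leq\kappa_t\leq\kappa_0$ and $F_0\supseteq F_1\supseteq\cdots$. We follow $\Psi(u)=\EE\sum_{t<T}e^{\kappa_t/T}$, which starts at $\Psi(0)=T$. Switching on the entry $(i,j)$ replaces $H_t$ by $H'=H_t+be_ie_j^{\mathsf T}$ with $b\neq0$. This changes $\kappa_t$ by at most one.

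Suppose $\kappa_t$ increases. The kernels of $H_t$ and $H'$ have the same intersection with $\{v_j=0\}$. Hence $j\in F_t$, and some $v\in\ker H'$ has $v_j\neq0$. Then $(v,bv_j)$ lies in the kernel of $[H_t\mid e_i]$, so the choice $i_{t+1}=i$ would give $j\notin F_{t+1}$. The rate at which $\kappa_t$ increases is therefore at most the average of $|F_t|-|F_{t+1}|$ over $i_{t+1}$. These differences sum to at most $n$. So the increases contribute at most
\[
(e^{1/T}-1)\,n\,\EE e^{\kappa_0/T}\leq 6nT^{-2}\,\Psi(u)
\]
to $\Psi'(u)$.

Now let $d_1=(1+d)/2$ and $d_1\leq u\leq u_*$. Let $S$ be the union of the supports of the right kernel vectors of $H_0$, and let $S'$ be the corresponding union for the left kernel of $H_t$. Both sets have size at least $\kappa_t$. The set $S$ is $\emptyset$-closed, and $S'$ is $\emptyset$-closed in the reversed digraph. If $i\in S'$ and $j\in S$, then $e_i$ is not in the column space of $H_t$ and $e_j$ is not in its row space, so switching on $(i,j)$ decreases $\kappa_t$.

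Thus $\kappa_t$ decreases at rate at least $\varepsilon_0^2n/2$, unless $\min(|S|,|S'|)\leq\varepsilon_0n$ or there are more than $\varepsilon_0^2n^2/2$ edges. By Lemma \ref{closed} and Chernoff's bound, for $T\geq2/c$ these exceptions contribute at most
\[
1+2\sum_{s\geq1}e^{s/T-cs}+e^{n-\Omega(n^2)}=O(1)
\]
to $\EE e^{\kappa_t/T}$. We conclude that
\[
\Psi'\leq\frac{6n}{T^2}\Psi\ \text{ on }[0,d_1],\qquad \Psi'\leq\Bigl(\frac{6n}{T^2}-\frac{\varepsilon_0^2n}{4T}\Bigr)\Psi+O(n)\ \text{ on }[d_1,u_*].
\]
For large $T$ the decay on the second interval outweighs the growth on the first, and $\Psi(u_*)=O(1)$. Hence $\PP(\kappa_0>\log^2n)=O(e^{-(\log^2n)/T})$ at time $u_*$. A union bound over the at most $n^{2A}$ pairs $(q,x)$ finishes the proof.
\end{proof}

\subsection{Planting combs}

A \textit{comb} consists of a directed path $t_1\to\dots\to t_{2K}$, called its spine, and edges $i_l\to t_l$ and $t_{K+l}\to j_l$ for $1\leq l\leq K$, called its legs. No other edge may touch the spine. The \textit{in-feet} $i_l$ and the \textit{out-feet} $j_l$ lie outside the spine and need not be distinct. Put
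\[
m=12\lceil\log^3n\rceil,\qquad n_1=n-2Km .
\]
In the \textit{planted model} we take a base digraph $\Gd(n_1,d/n_1)$ and attach $m$ combs on new vertices. All feet are chosen independently and uniformly from the giant component of the base. We then give the edges i.i.d.\ weights and relabel the vertices uniformly at random.

\begin{lemma}\label{plant}
There is $\eta=\eta(d)>0$ such that, if $K\to\infty$ and $K\leq\eta\log n$, the planted model and $Z$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
We may ignore the weights. All digraphs below are relabeled uniformly at random.

Let $n-n^{1/4}\leq\nu\leq n$ and let $\Xi$ be the number of combs in $\Gd(\nu,p)$. Attaching one comb to $\Gd(\nu-2K,p)$, with feet uniform among all its vertices, gives a law with density $\Xi/\EE\Xi$ with respect to $\Gd(\nu,p)$. For small $\eta$,
\[
\EE\Xi=(\nu)_{2K}(\nu-2K)^{2K}p^{4K-1}(1-p)^{4K\nu-O(K^2)}=(1+o(1))\frac nd(de^{-d})^{4K}\geq n^{9/10}.
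\]
Spine vertices have in- and out-degree at most $2$, so a spine meets at most $4K^24^K\leq n^{1/10}$ spines.

Consider two disjoint candidate spines. Given the edges between them, the events that they are spines are independent. Each conditional probability is largest when there is no such edge. Indeed, an edge between them must be a leg, and it replaces a leg to the remaining vertices, which contributes the factor $(\nu-4K)p/(1-p)\geq1$. There is no edge between them with probability $1-O(K^2/n)$. Therefore
\[
\EE\Xi^2\leq(1+O(K^2/n))(\EE\Xi)^2+n^{1/10}\,\EE\Xi,
\]
and attaching one comb costs at most $n^{-1/3}$ in total variation.

Let $M=\lfloor n^{1/5}\rfloor$, $n_0=n-2KM$ and $G_0\sim\Gd(n_0,p)$. We iterate the last step. The probability that some foot lands on an earlier spine is $O(M^2K^2/n)=o(1)$. So, up to $o(1)$ in total variation, attaching $M$ combs with uniform feet in $G_0$ gives $\Gd(n,p)$, and attaching $M-m$ such combs gives $\Gd(n_1,p)$.

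Let $\cC_0$ be the giant component of $G_0$. Given $G_0$, each comb has all its feet in $\cC_0$ with probability $\pi=(|\cC_0|/n_0)^{2K}$. For small $\eta$ we have $n^{-1/10}\leq\pi\leq1/2$ with high probability. The laws of $\mathrm{Bin}(M,\pi)$ and $m+\mathrm{Bin}(M-m,\pi)$ are then at distance $O(m/\sqrt{M\pi})=o(1)$. We may thus choose the feet of the last $m$ combs uniformly from $\cC_0$.

Let $G_1$ be $G_0$ together with the first $M-m$ combs, and let $\cC_1$ be its giant component. The law of $G_i$ is within $o(1)$ of $\Gd(n_i,d/n_i)$ for $i=0,1$, because $n-n_i=o(\sqrt n)$. By Theorem \ref{structure}, with high probability $\cC_0\subseteq\cC_1$ and $|\cC_1\setminus\cC_0|=O(n^{2/3})$. Choosing the last $2Km$ feet from $\cC_1$ instead of $\cC_0$ therefore costs $o(1)$. Replacing $G_1$ by $\Gd(n_1,d/n_1)$ gives the planted model.
\end{proof}

Fix $0<\varepsilon\leq1/2$ and put $B=2^{16}$. Choose a constant $r$, the integers $K_0$ and $K$, and then a constant $\delta>0$, so that for large $n$
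\begin{equation}\label{parameters}
\gamma_r\leq\varepsilon B^{-2k},\qquad K_0=\Bigl\lfloor\frac{\eta\log n}{2r}\Bigr\rfloor,\qquad K=2rK_0,\qquad(2\delta)^{2K_0}\leq n^{-2kA}.
\end{equation}

For the rest of this section we work in the planted model, and $n<q\leq n^A$. We now write $\cC$ for the giant component \textit{of the base}, $N$ for its size, and $Z_0$ for its weighted adjacency matrix. The giant component of the whole digraph consists exactly of $\cC$ and the $m$ spines, and $f$ denotes its polynomial.

Let $i_{hl}$ and $j_{hl}$ be the feet of the $h$-th comb. Let $\alpha'_{hl}$ be the product of the weights along this comb from its $l$-th in-foot to $t_K$. Let $\alpha_{hl}$ be the product from $t_K$ to its $l$-th out-foot. Put
\[
b_h(x)=\sum_{l=1}^K\alpha'_{hl}\,x^{K-l+1}e_{i_{hl}},\qquad a_h(x)=\sum_{l=1}^K\alpha_{hl}\,x^{l+1}e_{j_{hl}},
\]
and let $b(x)$ and $a(x)$ be the $N\times m$ matrices with these columns. The spines are acyclic, and every path across a comb passes through its vertex $t_K$. Taking Schur complements gives
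\begin{equation}\label{schur}
f(x)=\det\bigl(I-xZ_0-b(x)a(x)^{\mathsf T}\bigr)=\det\begin{pmatrix}I-xZ_0&-b(x)\\-a(x)^{\mathsf T}&I_m\end{pmatrix}.
\end{equation}
For $x\in\FF_q^\times$, the kernel of the first $N$ rows is
\[
W(x)=\bigl\{v=(w,\xi)\in\FF_q^\cC\times\FF_q^m:(I-xZ_0)w=b(x)\xi\bigr\}.
\]
The last $m$ rows are the functionals $R_h(x)v=\xi_h-a_h(x)^{\mathsf T}w$.

The \textit{environment} consists of the base, all weights, and the in-feet. It determines the spaces $W(x)$. Given the environment, $R_1,\dots,R_m$ are independent.

\subsection{The spaces $W(x)$}

By an \textit{$L$-tuple} we mean a sequence $\bv=((x_i,v^i))_{i\leq L}$ with $x_i\in\FF_q^\times$ and $v^i=(w^i,\xi^i)\in W(x_i)$, in which the vectors attached to any one value of $x$ are linearly independent. The points $x_i$ may repeat.

\begin{lemma}\label{regular}
With high probability, all weights have modulus at most $n$ and the environment has the following properties for all $n<q\leq n^A$.
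\begin{enumerate}
\item For every $L$-tuple with $L\leq2k$, every nontrivial linear combination of $w^1,\dots,w^L$ is spread.
\item For every $x\in\FF_q^\times$ we have $\dim W(x)=m$.
\item For every $x\in\FF_q^\times$ and $F\subseteq\cC$ with $|F|\geq\delta N$, the functionals $v\mapsto w_j$, $j\in F$, span a subspace of $W(x)^*$ of dimension at least $m/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{spread} applies to the base with $U$ a set of $O(\log^4n)$ independent uniform vertices of $\cC$. To see this, realize them as the first terms that fall in $\cC$ of a sequence of independent uniform vertices of the base. With high probability they are among the first $\log^5n$ terms.

For (1), let $U$ be the set of in-feet. With high probability the in-feet are distinct, so $b(x)$ is injective. Every nonzero $(w,\xi)\in W(x)$ then gives a nonzero $U$-solution $w$. Group the terms of the combination according to the value of $x$ and apply Lemma \ref{spread}.

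For (2) and (3), let $J_0$ consist of $\lceil m/\delta\rceil$ further independent uniform vertices of $\cC$. Condition on the base, the weights and $J_0$. We may assume that these vertices are distinct, that the conclusion of Lemma \ref{nullity} holds for $Z_0$ and all our primes, and that the conclusion of Lemma \ref{spread} holds for $Z_0^{\mathsf T}$ with $U=J_0$.

Fix $q$, $x$, and $J\subseteq J_0$ with $|J|=m/2$. Suppose that the first $N$ rows in \eqref{schur} and the functionals $w_j$, $j\in J$, are linearly dependent. Then there is a nonzero vector $u$ in
\[
V=\{u\in\FF_q^\cC:u^{\mathsf T}(I-xZ_0)\text{ is supported in }J\}
\]
with $u^{\mathsf T}b_h(x)=0$ for all $h$. We have $\dim V\leq m/2+\log^2n\leq2m/3$, and every nonzero $u\in V$ is spread.

Fix such a $u$ and let $\mu$ be the law of a uniform coordinate of $u$. Put $s=\lceil\sqrt{\log n}\,\rceil$ and $r'=\lfloor K/(2s)\rfloor$, so that $r'\to\infty$. Lemma \ref{halasz} gives $\Theta_{K/2}(\mu)\leq\gamma_{r'}\Theta_s(\mu)\leq\gamma_{r'}q$. By \eqref{holder},
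\[
\PP(u^{\mathsf T}b_h(x)=0)\leq\pi_n:=1/n+\gamma_{r'}=o(1).
\]
Expose $b_1,\dots,b_m$ in turn. If a nonzero vector of $V$ is orthogonal to all of them, then at least $m/3$ of them fail to shrink the current nonzero subspace. This has probability at most $2^m\pi_n^{m/3}$. There are at most $n^{2A}2^{\lceil m/\delta\rceil}$ choices of $(q,x,J)$, so with high probability no dependence occurs.

This proves (2). It also shows that any $m/2$ of the functionals $w_j$, $j\in J_0$, are independent on every $W(x)$. If (3) fails, choose a counterexample $(q,x,F)$ as a function of the environment. Given the environment, $J_0$ contains $m/2$ distinct vertices of $F$ with probability $1-o(1)$, and their functionals are dependent. Hence (3) fails with probability $o(1)$.
\end{proof}

From now on we fix an environment as in Lemma \ref{regular} and a prime $q$. All estimates are uniform in both. We will compare the rows $R_h$ with the shorter random functional
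\[
Qv=\sum_{l=1}^{K_0}(w_{J_l}-w_{J'_l}),
\]
where the $J_l$ and $J'_l$ are independent uniform vertices of $\cC$.

\begin{lemma}\label{escape}
If $x\in\FF_q^\times$ and $V\subseteq W(x)^*$ is a subspace of dimension at most $m/4$, then $\PP(Q\in V)\leq q^{-2k}$.
\end{lemma}

\begin{proof}
Send each $j\in\cC$ to the class of the functional $w_j$ in $W(x)^*/V$, and let $\mu$ be the image of the uniform measure. By Lemma \ref{regular}(3), any $\delta N$ vertices include $m/4$ whose images are independent. Greedily partition $\cC$ into such sets of size $m/4$ and a remainder of size less than $\delta N$.

Write $\|\cdot\|$ for the $L^{2K_0}$ norm with respect to the uniform probability measure on the dual group. By \eqref{collision}, $\PP(Q\in V)=\|\hat\mu\|^{2K_0}$. Since $q>K_0$, two sums of $K_0$ elements of an independent set agree only if they have the same terms up to order. So the uniform measure $\mu'$ on an independent set of size $m/4$ satisfies $\|\hat\mu'\|^{2K_0}\leq K_0!\,(4/m)^{K_0}$. The triangle inequality gives $\|\hat\mu\|\leq\delta+\sqrt{4K_0/m}\leq2\delta$, and we conclude by \eqref{parameters}.
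\end{proof}

\subsection{The swapping argument}

For an $L$-tuple $\bv$ with $L\leq2k$, let $\mu_\bv$ be the law of $(w^1_J,\dots,w^L_J)$ with $J$ uniform in $\cC$. Put
\[
\Lambda(\bv)=1+\Theta_{K_0}(\mu_\bv)\in[1,q^L].
\]
Write $Q\bv=(Qv^i)_{i\leq L}$ and $R_h\bv=(R_h(x_i)v^i)_{i\leq L}$. Up to a translation, $R_h\bv$ is a sum as in \eqref{holder}, with $K$ terms and $D_l=-\alpha_{hl}\operatorname{diag}(x_i^{l+1})$. By Lemma \ref{regular}(1), Lemma \ref{halasz} applies to $\mu_\bv$ with $s=K_0$. Hence for every $y\in\FF_q^L$,
\begin{equation}\label{compare}
\PP(Q\bv=0)=q^{-L}\Lambda(\bv),\qquad\bigl|q^L\,\PP(R_h\bv=y)-1\bigr|\leq\gamma_r\Lambda(\bv).
\end{equation}
Call $\bv$ \textit{good} if $\Lambda(\bv)\leq B^L$. The empty tuple is good. By \eqref{parameters}, a good $L$-tuple satisfies
\begin{equation}\label{good}
(1-\varepsilon)q^{-L}\leq\PP(R_h\bv=y)\leq(1+\varepsilon)q^{-L}\quad\text{for all }h\text{ and }y.
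\end{equation}

\begin{lemma}\label{swap}
Let $\cH$ be the event that every tuple $\bv$ of length at most $2k$ with $R_3\bv=\dots=R_m\bv=0$ is good. Then $\PP(\cH^c)\leq q^{O(1)}2^{-m}$.
\end{lemma}

\begin{proof}
If $\cH$ fails, take a shortest counterexample. It has the form $\bv=(\bv',(x,v))$, where $\bv'$ is a good $(L-1)$-tuple. Moreover $\lambda<\Lambda(\bv)\leq2\lambda$ for a power of two $\lambda\in[B^L,q^L]$. Fix $L$, $\bv'$, $x$ and $\lambda$. Let $\mathcal V$ be the set of $v\in W(x)$ for which $(\bv',(x,v))$ is an $L$-tuple with $\Lambda\in(\lambda,2\lambda]$.

Put $s=m/4$ and let $Q_1,\dots,Q_s$ be independent copies of $Q$. Let $\PP'$ be the law obtained by conditioning each of $R_3,\dots,R_m,Q_1,\dots,Q_s$ to annihilate $\bv'$. These functionals remain independent under $\PP'$. Put $\beta=\lambda B^{1-L}/q$, so that $\beta\geq B/q$. For $v\in\mathcal V$, \eqref{compare} and \eqref{good} give
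\begin{equation}\label{gain}
\PP'(Q_tv=0)=\frac{\Lambda(\bv)}{q\Lambda(\bv')}\geq\beta,\qquad\PP'(R_h(x)v=0)\leq\frac{2(1+2\gamma_r\lambda)}q\leq\frac{6\beta}B .
\end{equation}
The last step uses $\lambda\geq B^L$ and $\gamma_r\leq B^{-L}$.

Let $\mathcal A$ be the event that some $v\in\mathcal V$ is annihilated by $R_3(x),\dots,R_m(x)$. Let $\mathcal A'$ be the event that some $v\in\mathcal V$ is annihilated by these rows and by $Q_1,\dots,Q_s$, and that $Q_1,\dots,Q_s$ are linearly independent on $W(x)$. We bound $\PP'(\mathcal A')$ from both sides.

First expose the rows, and on $\mathcal A$ choose a witness $v$. Then expose $Q_1,\dots,Q_s$ in turn. Since $\PP(Q\bv'=0)\geq q^{1-L}$, Lemma \ref{escape} shows that $Q_t$ lies in the span of its predecessors with conditional probability at most $q^{L-1-2k}\leq\beta/2$. By \eqref{gain},
\[
\PP'(\mathcal A')\geq(\beta/2)^s\,\PP'(\mathcal A).
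\]

Next, expose $Q_1,\dots,Q_s$ first. If they are independent, their common kernel $W'\subseteq W(x)$ has dimension $m-s$. On $\mathcal A'$, the restrictions of the $m-2$ rows to $W'$ have rank at most $m-s-1$. They are therefore spanned by some $m-s-1$ of them, and there are at most $2^m$ choices of these indices. Fix a choice and expose those rows. Pick $v\in\mathcal V\cap W'$ in their common kernel by a fixed rule; on $\mathcal A'$ such a vector exists. If the chosen rows span, then the other $s-1$ rows also annihilate $v$. By \eqref{gain},
\[
\PP'(\mathcal A')\leq2^m(6\beta/B)^{s-1}.
\]
Since $12/B\leq2^{-12}$ and $2/\beta\leq q$, the two bounds give
\[
\PP'(\mathcal A)\leq q\,2^m(12/B)^{s-1}\leq2^{12}q\,4^{-m}.
\]

It remains to sum over the choices. There are at most $q^{(m+1)(L-1)}$ good tuples $\bv'$. By \eqref{good}, each is annihilated by $R_3,\dots,R_m$ with probability at most $(2q^{1-L})^{m-2}$. These probabilities sum to at most $2^mq^{3L}$. There are $q^{O(1)}$ choices of $(L,x,\lambda)$, and the lemma follows.
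\end{proof}

\subsection{Proof of Theorem \ref{local} and Corollary \ref{poisson}}

Fix distinct $x_1,\dots,x_k\in\FF_q^\times$ and $y\in\FF_q^k$. We expose the rows in the order $R_m,\dots,R_1$, and put
\[
E_h(x)=\{v\in W(x):R_{h'}(x)v=0\text{ for all }h'>h\}.
\]
Then $\dim E_h(x)\geq h$ and $E_1(x)\subseteq\dots\subseteq E_m(x)=W(x)$. Call an index $i$ \textit{deficient} if $R_h(x_i)$ vanishes on $E_h(x_i)$ for some $h\geq2$.

For $h\geq2$, let $\cH_h$ be the event that there is a good $2k$-tuple made of two vectors from each $E_h(x_i)$. This event is determined before $R_h$ is exposed, and it contains $\cH$. On $\cH_h$, by \eqref{good}, the conditional probability that $R_h(x_i)$ vanishes on $E_h(x_i)$ for $j$ given indices $i$ is at most $2q^{-2j}$. Assigning a value of $h$ to each index of a set $S\subseteq\{1,\dots,k\}$, we obtain
\begin{equation}\label{deficient}
\PP(\cH\text{ holds and all }i\in S\text{ are deficient})\leq(2m/q^2)^{|S|}.
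\end{equation}

If $i$ is not deficient, then $\dim E_1(x_i)=1$, so the rows in \eqref{schur} other than $R_1$ are independent at $x_i$. Expanding along $R_1$ gives $f(x_i)=R_1(x_i)v^i$, where the cofactor vector $v^i$ is a nonzero element of $E_1(x_i)$ and does not depend on $R_1$. On $\cH$, these vectors form a good tuple.

Let $\Pi$ be the probability that $f(x_i)=y_i$ for all $i$. Summing over the set $S$ of deficient indices and using \eqref{good} and \eqref{deficient},
\[
\Pi\leq\PP(\cH^c)+(1+\varepsilon)\sum_S(2m/q^2)^{|S|}q^{|S|-k}=\PP(\cH^c)+(1+\varepsilon)(1+2m/q)^kq^{-k}.
\]
The case $S=\emptyset$ alone gives
\[
\Pi\geq(1-\varepsilon)\bigl(1-\PP(\cH^c)-2km/q^2\bigr)q^{-k}.
\]
As $m\asymp\log^3n$ and $n<q\leq n^A$, we have $m/q\to0$, and $\PP(\cH^c)=o(q^{-k})$ by Lemma \ref{swap}. Thus $|q^k\Pi-1|\leq2\varepsilon$ for large $n$.

Let $\tilde f$ have the law of the polynomial \eqref{schur}, conditioned on the environment being as in Lemma \ref{regular}. By Lemmas \ref{plant} and \ref{regular}, it can be coupled to agree with the original polynomial $f$ with high probability. Letting $\varepsilon\to0$ sufficiently slowly proves Theorem \ref{local}.

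For Corollary \ref{poisson}, note that the number in question is $N_q(f)$. Summing over values shows that the estimate of Theorem \ref{local} also holds for $j\leq k$ points. Therefore
\begin{equation}\label{moments}
\EE(N_q(\tilde f))_j=(1+o(1))(q-1)_j\,q^{-j}=1+o(1),\qquad1\leq j\leq k.
\end{equation}
Let $k\to\infty$ sufficiently slowly and apply the method of moments. \qed

\section{Proof of Theorem \ref{main} and Corollary \ref{radius}}

We return to the original model.

\subsection{Two unconditional facts}

First, $\deg g=\deg f\to\infty$ in probability. Indeed, polynomials of degree less than $k$ with constant term $1$ take at most $q^{k-1}$ vectors of values at $k$ given points of $\FF_q^\times$. So $\PP(\deg f<k)\to0$ for each fixed $k$, by Theorem \ref{local}.

Second, with high probability $g$ is not a proper power in $\ZZ[z]$. If it is, then $f=f_0^{\,j}$ for some $f_0\in\ZZ[x]$ and $2\leq j\leq n$. By Linnik's theorem \cite[Chapter 18]{ik}, there is a prime $q_j\equiv1\pmod{jn}$ with $q_j\leq n^A$, where $A$ is an absolute constant. Clearly $q_j>jn$. The proportion of $j$-th powers in $\FF_{q_j}$ is at most $1/j+1/q_j\leq3/(2j)$. Theorem \ref{local}, applied at $k$ points, gives
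\[
\PP(g\text{ is a proper power})\leq o(1)+2\sum_{j\geq2}\Bigl(\frac3{2j}\Bigr)^k .
\]
The sum tends to $0$ as $k\to\infty$.

\subsection{Proof of Theorem \ref{main}}

Let $P=n^{30}$, and take $\tilde f$ from Theorem \ref{local} with $A=30$ and $k=6$. Let $\mathcal E$ be the event that $\tilde f=f$, that $\deg g\geq6$, that $g$ is not a proper power, and that all entries of $Z$ have modulus at most $n$. It holds with high probability.

On $\mathcal E$ we have $0<|g(0)|\leq n^{2n}$, so at most $n$ primes in $(P/2,P]$ divide $g(0)$. For the other primes, $N_q(g)=N_q(f)$. For $j\leq6$, Theorem \ref{pit} therefore gives
\[
\mathrm{Orb}_j(g)\,\mathbf{1}_{\mathcal E}\leq\frac2P\sum_{P/2<q\leq P}(N_q(\tilde f))_j\log q+O(n^{-1}\log^2n).
\]
By \eqref{moments} and the prime number theorem,
\begin{equation}\label{orbits}
\EE\bigl[\mathrm{Orb}_j(g)\,\mathbf{1}_{\mathcal E}\bigr]\leq1+o(1).
\end{equation}

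The integer $\mathrm{Orb}_1(g)$ is the number of distinct irreducible factors of $g$, and it is at least $1$ on $\mathcal E$. By \eqref{orbits} it equals $1$ with high probability. As $g$ is not a proper power, it is irreducible.

In particular $g$ has at least six distinct roots, so $\mathrm{Orb}_6(g)\geq1$ with high probability. By \eqref{orbits} again, $\mathrm{Orb}_6(g)=1$ with high probability, which means that the Galois group is $6$-transitive. By the classification of finite simple groups, a finite $6$-transitive group contains the alternating group \cite[Section 7.3]{dm}. \qed

\subsection{Proof of Corollary \ref{radius}}

Take $Y_{ij}=1$. The roots of the factors in \eqref{factorization} other than $g$ are zero or roots of unity. By the Perron--Frobenius theorem $\rho(X)$ is an eigenvalue, and by Theorem \ref{limit} it exceeds $1$ with high probability. It is then a root of $g$, so $g$ is its minimal polynomial by Theorem \ref{main}. No conjugate of $\rho(X)$ is zero or a root of unity. This identifies the conjugates.

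By Theorem \ref{structure}(2), $X$ has $\deg g+o(n)$ nonzero eigenvalues, counted with multiplicity. Their product is a nonzero integer. With high probability the eigenvalues $\lambda_i$ satisfy
\[
\sum_i\log^+|\lambda_i|\leq\sum_i|\lambda_i|^2\leq\sum_{i,j}X_{ij}\leq2dn .
\]
So for every $t\in(0,1)$, at most $2dn/\log(1/t)$ eigenvalues lie in $\{0<|z|\leq t\}$. If $\mu_d(\{|z|=t\})=0$, the proportion of eigenvalues in $\{|z|>t\}$ tends to $\mu_d(\{|z|>t\})$ in probability. Letting $t\to0$ gives $\deg g/n\to1-\mu_d(\{0\})$ in probability. \qed

\end{document}
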